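# Random Orthogonal Projections Are Nearly Optimal Nonadaptive Information on Spaces of Type 2

Claude

*Autonomous unpublished manuscript*

A linear operator with values in an arbitrary normed space is to be estimated on the unit ball of a finite dimensional space $X$ from $n$ linear functionals, chosen at random but nonadaptively. It is shown that any such information can be replaced by the orthogonal projection, for a suitable inner product, onto a uniformly distributed subspace of dimension $O(\tau^2n\log 2n)$, where $\tau$ is the type 2 constant of $X$. The error grows at most by a factor $O(\log 2\tau n)$. The result extends to compact operators on $L_p$, $2\le p<\infty$, and a power of $\tau$ is unavoidable. When $X$ is a Hilbert space, the optimal error is determined by the local entropy of the adjoint operator, up to a constant in the error and a factor $O(\log^7 2n)$ in the number of functionals.

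## BACKGROUND AND SETTING

Micchelli [14] proved that orthogonal projections are optimal algorithms on a Hilbert space, both in the worst case and on the average. His worst case result allows any norm for the error, and a single Householder reflection accounts for both results. This paper concerns the third standard model, in which the information is random. Here neither the best information nor its error has been known in comparable generality. We show that orthogonal projections again provide the best nonadaptive information, up to logarithmic factors, and that this persists in spaces of type 2.

Let $X$ and $Z$ be real normed spaces, $B$ the unit ball of $X$, and $U:X\to Z$ a bounded linear operator. A *randomized method* with $n$ functionals consists of a random bounded linear *information operator* $I_\omega:X\to R^n$ and a random *algorithm* $A_\omega:R^n\to Z$. The algorithm need not be linear, but all maps are assumed jointly measurable. The optimal error is

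$$r_n(U)=\inf_{I,A}\ \sup_{x\in B}\ \mathbb E\|Ux-A_\omega I_\omega x\|.$$

Let $g_n(U)\ge r_n(U)$ be the same infimum when the $n$ functionals are independent samples from one centered Gaussian measure on $X^*$. This measure may depend on $U$ and $n$. If $n\le\dim X<\infty$ and the measure is nondegenerate, its covariance is an inner product on $X$. The information is then equivalent to the orthogonal projection of $x$ onto a uniformly distributed $n$-dimensional subspace.

When $X$ and $Z$ are both Hilbert spaces, Novak [16] showed that randomization gives essentially no gain. For other target spaces, Mathé [13] obtained gains with a linear Gaussian method, and Heinrich [3] proved lower bounds by means of Gaussian measures. Kunsch and Wnuk [11] recently found the order of $r_n$ for $\ell_p^m\hookrightarrow\ell_q^m$, $2\le p<q\le\infty$, $n\le m^\alpha$, $\alpha<1$. Their method denoises a linear random estimate. For arbitrary operators, the comparisons of Krieg, Novak, and Ullrich [8, 9] determine $r_n$ only within a factor of order $n$, or $\sqrt n$ in the rate when $X$ is a Hilbert space.

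Two further lines of work are related. Gaussian information is compared with optimal deterministic information in [4]. Andoni, Krauthgamer, and Razenshteyn [1] show that sketches which estimate a norm arise from embeddings, with a loss polynomial in the size of the sketch. We compare Gaussian information with *all* nonadaptive random information, for every operator, with logarithmic losses. Adaptive information is not considered; it can be much better [10].

Throughout, $n\ge1$, and $C,c$ are positive absolute constants. We write $G$ for a standard Gaussian vector in the Euclidean space at hand, $\mathrm{KL}$ for relative entropy, and $\mathrm{MI}$ for mutual information. We use two standard facts about centered Gaussian vectors. The mean of a convex function increases with the covariance, and $\mathbb E q(G)^2\le3(\mathbb E q(G))^2$ for every seminorm $q$. We also use the minimax theorem and the inequalities of Sudakov, Pinsker, Fano, and Donsker–Varadhan.

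## RANDOMIZED OPTIMALITY: THE FINITE DIMENSIONAL CASE

The *type 2 constant* of $X$ is the least $\tau$ such that

$$\mathbb E\Big\|\sum\gamma_ix_i\Big\|^2\le\tau^2\sum\|x_i\|^2$$

for all finite sequences in $X$, where the $\gamma_i$ are independent standard normal variables. It equals 1 for Hilbert spaces. It is at most $C\sqrt p$ for $L_p$ and the Schatten class $S_p$, $2\le p<\infty$, and at most $C\sqrt{\log 2m}$ for $\ell_\infty^m$.

Suppose $\dim X<\infty$. We compare $r_n$ and $g_n$ through a width whose definition involves no algorithms. Let $w_n(U)$ be the infimum of those $\varepsilon$ for which there are a linear projection $P$ of $X$ onto a subspace $E$ of codimension at most $n$, a Euclidean norm $|\cdot|$ on $E$, and a seminorm $p$ on $E$, such that

$$|Px|\le\sqrt n\,\|x\|\ \ (x\in X),\qquad \|Ux\|\le p(x)+\varepsilon\|x\|\ \ (x\in E),\qquad \mathbb E p(G)\le\varepsilon. \tag{1}$$

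THEOREM 1. *Let $X$ be finite dimensional with type 2 constant $\tau$, let $Z$ be any normed space, and let $U:X\to Z$ be linear. Then*

$$r_{2n}(U)\le g_{2n}(U)\le8w_n(U). \tag{2}$$

*Conversely, if $\kappa\ge2$ and $N\ge C\kappa\tau^2n\log(n+1)$, then*

$$\max\{w_N(U),\,g_N(U)\}\le C\Big(1+\frac{\log\tau n}{\log\kappa}\Big)\,r_n(U). \tag{3}$$

The choice $\kappa=2$ gives the statement in the abstract. With $\kappa=2(\tau n)^\eta$, $0<\eta\le1$, the error grows only by the factor $C/\eta$.

*Proof.* We first construct the algorithm.

*Upper Bound*

Assume (1). Let $G_1,\dots,G_n$ be independent standard Gaussian vectors in $E$. Following Mathé [13], estimate $v\in E$ by

$$\tilde v=\frac1n\sum_{i=1}^n(G_i,v)G_i.$$

If $|v|=1$, then $\tilde v-v$ has the law of $(\chi^2/n-1)v+(\chi/n)G^\perp$. Here $\chi^2$ is chi-square with $n$ degrees of freedom, and $G^\perp$ is an independent standard Gaussian vector in $v^\perp$. Since $\sqrt{2/\pi}\,p(v)\le\varepsilon$ and $\mathbb E p(G^\perp)\le\varepsilon$, we get $\mathbb E p(\tilde v-v)\le(\sqrt\pi+1)\varepsilon/\sqrt n$. By homogeneity,

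$$\mathbb E p(\tilde v-v)\le3\varepsilon\qquad(v=Px,\ x\in B). \tag{4}$$

Let $L$ map $X$ linearly onto $R^k$, $k\le n$, with kernel $E$. We observe

$$y_i=(G_i,Px)+\lambda(h_i,Lx),\qquad i=1,\dots,n+k,$$

where all $G_i\in E$ and $h_i\in R^k$ are independent standard Gaussian vectors. These functionals are independent samples from one nondegenerate Gaussian measure.

Let $H$ have rows $h_i$. Choose, as a function of $H$, an $n\times(n+k)$ matrix $O$ with orthonormal rows and $OH=0$. Then $Oy$ consists of $n$ independent standard Gaussian measurements of $v=Px$, and gives an estimate $\tilde v$ satisfying (4). Applying a left inverse of $\lambda H$ to $y$ estimates $Lx$, and hence $u=x-Px$. This gives $\tilde u\in\ker P$ with $\|\tilde u-u\|\le\xi/\lambda$, where $\xi$ is an almost surely finite random variable not depending on $x\in B$ or $\lambda$.

The seminorm

$$\tilde p(x)=p(Px)+(\|U\|+\varepsilon)\|x-Px\|$$

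satisfies $\|Ux\|\le\tilde p(x)+\varepsilon\|x\|$ on all of $X$. Choose measurably a point $\hat x\in B$ nearest to $\tilde v+\tilde u$ in this seminorm, and output $U\hat x$. This step is of the kind used in the polyhedral estimates of [6]. Since the error never exceeds $2\|U\|$,

$$\|Ux-U\hat x\|\le2p(\tilde v-v)+2\varepsilon+2\min\{\|U\|,\,(\|U\|+\varepsilon)\xi/\lambda\}.$$

Taking expectations and letting $\lambda\to\infty$ proves (2).

*Lower Bound*

By (2), it suffices to prove (3) for $w_N$. Fix a method $(I_\omega,A_\omega)$ with $n$ functionals and error at most $\varepsilon>0$. By scaling, the same information gives error at most $\rho\varepsilon$ on $\rho B$. The next section proves the following fact.

PROPOSITION 1. *Put $d=(\lceil5\log_2(n+1)\rceil+2)n$. There are a linear projection $P$ of $X$ onto a subspace $E$ of codimension at most $2d$, a Euclidean norm $|\cdot|$ on $E$, and a centered Gaussian vector $z$ in $X$, independent of $\omega$, such that*

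(a) *$|Px|^2\le9\tau^2d\,\|x\|^2$ for $x\in X$;*

(b) *$\mathbb E\|z\|^2\le1$ and $\mathbb E\|Uz\|\le62\varepsilon$;*

(c) *the observation $Y_x=(\omega,I_\omega(x+z))$ satisfies $\mathrm{KL}(Y_x\|Y_0)\le|x|^2/2$ for $x\in E$.*

The event $\mathcal E=\{\|z\|\le8\}$ has probability at least $63/64$. Let $a(Y_x)$ be the output of the method scaled to $9B$, and put $b=71\varepsilon$. By (b),

$$\mathbb E\big[\|Ux-a(Y_x)\|\,;\,\mathcal E\big]\le b\qquad(x\in B). \tag{5}$$

Thus $\|Ux-a(Y_x)\|\le8b$ with probability greater than $3/4$. If $x\in E\cap B$ and $|x|\le1$, Pinsker's inequality shows that $Y_x$ and $Y_0$ are within $1/2$ in total variation. The balls of radius $8b$ about $Ux$ and $0$ must therefore meet. By homogeneity,

$$\|Ux\|\le16b\max\{1,|x|\}\qquad(x\in E\cap B). \tag{6}$$

Call a random vector $\Delta$ *admissible* if it takes values in $E\cap B$ and

$$\mathbb E e^{(u,\Delta)}\le e^{|u|^2/(8\kappa)}\qquad(u\in E). \tag{7}$$

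We claim that every admissible $\Delta$ satisfies

$$\mathbb E\|U\Delta\|\le\beta:=(3J+32)b,\qquad J=\Big\lceil\frac{\log(9\tau^2d)}{\log\kappa}\Big\rceil. \tag{8}$$

Take $\Delta$ independent of $(\omega,z)$ and put $Y=Y_\Delta$. By (c), $\mathrm{MI}(\Delta;Y)\le\frac12\mathbb E|\Delta|^2$. Revealing whether $\mathcal E$ occurs adds at most $\log2$ to this information. Now condition the whole experiment on $\mathcal E$. The law of $\Delta$ is unchanged, and in the conditioned experiment

$$\mathrm{MI}(\Delta;Y)\le\tfrac{64}{63}\big(\tfrac12\mathbb E|\Delta|^2+\log2\big)\le\mathbb E|\Delta|^2+1.$$

In that experiment put $\Delta'=\mathbb E[\Delta\mid Y]$. It is admissible by Jensen's inequality, and (5) gives

$$\mathbb E\|U(\Delta-\Delta')\|\le2\,\mathbb E\|U\Delta-a(Y)\|\le3b.$$

Apply the Donsker–Varadhan inequality, for each value of $Y$, to (7) with $u=4\kappa\Delta'$. It bounds $2\kappa|\Delta'|^2$ by the relative entropy of the conditional law of $\Delta$ with respect to its unconditional law. Hence

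$$\mathbb E|\Delta'|^2\le\frac{\mathbb E|\Delta|^2+1}{2\kappa}\le\frac{\max\{\mathbb E|\Delta|^2,1\}}\kappa.$$

Initially $\mathbb E|\Delta|^2\le9\tau^2d$, by (a). After $J$ repetitions the second moment is at most 1, and (6) bounds the remaining expected norm by $32b$. This proves (8).

It remains to turn (8) into a seminorm. Choose $t_1,\dots,t_M\in E^*$ with

$$\max_it_i(x)\le\|Ux\|\le\max_it_i(x)+\beta\|x\|\qquad(x\in E).$$

Let $W=G/(2\sqrt\kappa)$, and let $\|\cdot\|_*$ be the norm on $E^*$ dual to $\|\cdot\|$. For $s\in(E^*)^M$ and a measurable probability vector $\pi=(\pi_i(W))$, define

$$F(s,\pi)=\mathbb E\sum_i\pi_i(W)\big[(t_i-s_i)(W)+\|s_i\|_*\big].$$

This is convex and continuous in $s$. It is affine and continuous in $\pi$, which ranges over a weak* compact convex set.

Given $\pi$, draw an index $i$ with conditional law $\pi(W)$ and put $\Delta=\mathbb E[W\mid i]$. Then $\Delta$ satisfies (7), and

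$$F(s,\pi)=\mathbb E\big[t_i(\Delta)-s_i(\Delta)+\|s_i\|_*\big].$$

The infimum over $s$ is $-\infty$ unless $\Delta\in B$ almost surely. In the latter case $F(0,\pi)\le\beta$ by (8). The minimax theorem therefore gives an $s$ with

$$\mathbb E\max_i\big[(t_i-s_i)(W)+\|s_i\|_*\big]\le2\beta.$$

Since $W$ is centered, each $\|s_i\|_*\le2\beta$. Put $q=\max_i(t_i-s_i)$ and $p(x)=\frac12(q(x)+q(-x))$. Then $p$ is a seminorm, $\mathbb E p(W)\le2\beta$, and $\|Ux\|\le p(x)+3\beta\|x\|$ on $E$.

The vector $W$ is standard Gaussian for the norm $2\sqrt\kappa\,|\cdot|$. Thus (a) gives $w_N(U)\le3\beta$ for $N\ge36\kappa\tau^2d$, which proves (3). ∎

## MAIN POINT

The noise in Proposition 1 must be large enough to hide $x$ from the information, yet have a small image under $U$. Type 2 supplies noise with the first property. We obtain the second by conditioning the noise on several independent copies of the information and averaging the resulting covariances with increasing weights.

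We keep the method of error at most $\varepsilon$ fixed above. The first lemma is the reflection argument of [14].

LEMMA 1. *Let $D:R^k\to X$ be linear, $\sigma^2=\mathbb E\|DG\|^2$, and let $\Pi_\omega$ be the orthogonal projection of $R^k$ onto $(\ker I_\omega D)^\perp$. For $G$ independent of $\omega$,*

$$\mathbb E\|UD(G-\Pi_\omega G)\|\le16\sigma\varepsilon.$$

*Proof.* We may assume $\sigma>0$. Scale the method to $8\sigma B$. Let $e_\omega(x)$ be its error at $x$, set equal to zero outside that ball. Fix $\omega$. The reflected vector $G'=2\Pi_\omega G-G$ is standard Gaussian, and $DG$ and $DG'$ give the same information. Put $q=\|UD(G-\Pi_\omega G)\|$. When both inputs lie in $8\sigma B$,

$$2q=\|UDG-UDG'\|\le e_\omega(DG)+e_\omega(DG').$$

The complementary event has probability at most $1/32$. By the Cauchy–Schwarz inequality it contributes at most $\sqrt{3/32}\,\mathbb E_Gq\le\frac12\mathbb E_Gq$ to $\mathbb E_Gq$. So $\mathbb E_Gq\le2\,\mathbb E_Ge_\omega(DG)$. Now average over $\omega$. ∎

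The next estimate has a sharper form in [9]. For completeness we prove what is needed by a maximal volume argument, as in [2].

LEMMA 2. *There is a subspace $X_0$ of codimension at most $n$ on which $\|Ux\|\le21(n+1)^{5/2}\varepsilon\|x\|$.*

*Proof.* We may assume that $U$ has rank greater than $n$. Let $T$ be the image under $U^*$ of the unit ball of $Z^*$. Choose $x_1,\dots,x_n\in B$ and $t_1,\dots,t_n\in T$ maximizing $|\det(t_i(x_j))|$, and let $X_0=\bigcap\ker t_i$.

Suppose $x_0\in X_0\cap B$, $t_0\in T$, and $t_0(x_0)=\|Ux_0\|=\rho>0$. By Cramer's rule and maximality, the inverse of $(t_i(x_j))_{i,j=0}^n$ has entries of modulus at most $1/\rho$. Thus $Da=\sum_{j=0}^na_jx_j$ satisfies

$$\|UDa\|\ge\rho(n+1)^{-3/2}|a|.$$

In Lemma 1 we have $\sigma\le n+1$. Also $\mathbb E|G-\Pi_\omega G|\ge\sqrt{2/\pi}$, because $\Pi_\omega$ has rank at most $n$. The bound on $\rho$ follows. ∎

The third lemma uses the determinant criterion of Kiefer and Wolfowitz [7].

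LEMMA 3. *For any random information operator $J$ of rank at most $d$, there is an inner product on $X$ such that $\mathbb E\|G\|^2\le\tau^2$ and the orthogonal projection $Q$ onto $(\ker J)^\perp$ satisfies $\mathbb E|Qx|^2\le2d\|x\|^2$.*

*Proof.* Take $X=R^m$ and delete redundant rows of $J$. Let $\mathcal C=\operatorname{conv}\{xx^T:x\in B\}$, and fix a positive definite $\Sigma_0\in\mathcal C$. Let $\Sigma$ maximize

$$\mathbb E\log\frac{\det(J\Sigma J^T)}{\det(J\Sigma_0J^T)}$$

over $\frac12(\Sigma_0+\mathcal C)$. The integrand and its derivative are uniformly bounded on this compact set. Differentiation in the direction of $\frac12(\Sigma_0+xx^T)$, $x\in B$, gives

$$\tfrac12\,\mathbb E\,x^TJ^T(J\Sigma J^T)^{-1}Jx\le\mathbb E\operatorname{rank}J\le d.$$

For the inner product $x^T\Sigma^{-1}y$, the left side is $\frac12\mathbb E|Qx|^2$. The standard Gaussian vector has covariance $\Sigma\in\mathcal C$, so $\mathbb E\|G\|^2\le\tau^2$. ∎

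*Proof of Proposition 1.* Let $K=\lceil5\log_2(n+1)\rceil$, and let $I_1,\dots,I_{K+1}$ be independent copies of $I_\omega$. Apply Lemma 3 to these operators together with the functionals defining $X_0$. We use the resulting inner product throughout the proof.

Let $P_k$ be the orthogonal projection onto $X_0\cap\ker I_1\cap\dots\cap\ker I_k$, and put

$$S_k=\mathbb E P_k,\qquad S=\sum_{k=0}^K\alpha_kS_k,\qquad\alpha_k=\frac{2^k}{2^{K+1}-1}.$$

The $S_k$ decrease, and $\alpha_0P_0\le S\le P_0$. In particular $S$ is invertible on $X_0$. Lemma 3 gives

$$((\mathrm{Id}-S_{K+1})x,x)\le2d\|x\|^2. \tag{9}$$

For a positive semidefinite $V$ and a subspace $R$, put $\Gamma_R(V)=V^{1/2}\Pi V^{1/2}$, where $\Pi$ projects orthogonally onto $V^{1/2}R$. The formula

$$(\Gamma_R(V)u,u)=\max_{a\in R}\{2(Va,u)-(Va,a)\}$$

shows that $\Gamma_R$ is convex in $V$. If $R=(\ker I_{k+1})^\perp$, then $\Gamma_R(P_k)=P_k-P_{k+1}$.

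Let $\Pi_\omega$ be the projection of Lemma 1 for $D=S^{1/2}$. Put $\bar\Pi=\mathbb E\Pi_\omega$ and $\Gamma=S^{1/2}\bar\Pi S^{1/2}$. Thus $\Gamma$ is the mean of $\Gamma_R(S)$ for $R=(\ker I_\omega)^\perp$. Since $I_{k+1}$ is independent of $P_k$, Jensen's inequality and summation by parts give

$$\Gamma\le\sum_{k=0}^K\alpha_k(S_k-S_{k+1})\le\tfrac12(S+\alpha_0P_0). \tag{10}$$

Define $z=\tau^{-1}S^{1/2}G$. As $S\le\mathrm{Id}$, we have $\mathbb E\|z\|^2\le1$. Lemma 1 and Jensen's inequality in $\omega$ show that

$$\mathbb E\|US^{1/2}(\mathrm{Id}-\bar\Pi)G\|\le16\tau\varepsilon.$$

From $s^2\ge s/2-1/16$ and (10),

$$S^{1/2}(\mathrm{Id}-\bar\Pi)^2S^{1/2}\ge\tfrac7{16}S-\tfrac12\Gamma\ge\tfrac3{16}S-\tfrac14\alpha_0P_0.$$

Comparing covariances, and using Lemma 2 with $\sqrt{\alpha_0}\le(n+1)^{-5/2}$, we obtain

$$\tfrac{\sqrt3}4\,\mathbb E\|US^{1/2}G\|\le16\tau\varepsilon+\tfrac12\sqrt{\alpha_0}\,\mathbb E\|UP_0G\|\le26.5\,\tau\varepsilon.$$

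This proves (b).

For $x\in X_0$, the vector $I_\omega(x+z)$ is a function of $\Pi_\omega(\tau S^{-1/2}x+G)$. Therefore

$$\mathrm{KL}(Y_x\|Y_0)\le\tfrac12\tau^2h(x)^2,\qquad h(x)=|\bar\Pi^{1/2}S^{-1/2}x|.$$

Let $P$ be the spectral projection of $S$ for $[1/2,1]$, and let $E\subset X_0$ be its range. Its codimension is at most $2\operatorname{tr}(\mathrm{Id}-S)\le2d$. For $x\in B$, (9) and the first inequality in (10) give

$$h(Sx)^2=(\Gamma x,x)\le2d.$$

We have $(1-s)^2/s\le1-s$ on $[1/2,1]$ and $s\le1-s$ on $[0,1/2]$. Since $\bar\Pi\le\mathrm{Id}$ and $S\ge S_{K+1}$, it follows that

$$h((P-S)x)^2\le|S^{-1/2}(P-S)x|^2\le((\mathrm{Id}-S)x,x)\le2d.$$

Hence $h(Px)^2\le8d\|x\|^2$. Adding a sufficiently small positive definite form to $\tau^2h^2$ gives the square of a Euclidean norm on $E$ satisfying (a) and (c). ∎

## RANDOMIZED OPTIMALITY: THE INFINITE DIMENSIONAL CASE

COROLLARY 1. *Suppose $X$ has type 2 constant $\tau$, and $\inf\|U-UR\|=0$, where $R$ ranges over the finite rank contractions of $X$. Then the bound (3) holds for $g_N(U)$. In particular, $g_n(U)$ and $r_n(U)$ have the same polynomial order of convergence.*

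*Proof.* Applying a Gaussian method on $RX$ to the input $Rx$ gives

$$g_N(U)\le g_N(U|_{RX})+\|U-UR\|.$$

Since $r_n(U|_{RX})\le r_n(U)$, Theorem 1 applies. ∎

The hypothesis holds for every compact operator on $L_p$ or $S_p$, $2\le p<\infty$. One takes for $R$ averaging operators over finitely many disjoint sets, or compressions to finite matrices, respectively.

## THE OPTIMAL ERROR IN HILBERT SPACE

We return to the setting of [14], where $X$ is a Hilbert space. Here the optimal error can be read from a classical quantity. Let $T\subset X$ be the image under $U^*$ of the unit ball of $Z^*$, so that $\|Ux\|=\sup_{t\in T}(t,x)$. Let $M(\delta)$ be the largest number of points of $T\cap2\delta B$ with mutual distances greater than $\delta$. Its logarithm is the local entropy of $T$ in the sense of Le Cam [12]. Put

$$\lambda_n(U)=\inf\{\delta>0:M(\delta)\le2^n\}.$$

THEOREM 2. *For every bounded linear operator $U$ from a Hilbert space to a normed space,*

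$$\lambda_N(U)\le Cr_n(U)\quad\text{if }N\ge Cn,\qquad\quad g_N(U)\le C\lambda_n(U)\quad\text{if }N\ge Cn\log^7(n+1).$$

Write $\mathcal N(K,\rho)$ for the least number of balls of radius $\rho$ covering $K$. The upper bound rests on the following lemma: after a few directions are removed, an entropy bound at one scale forces much smaller entropy at coarser scales. Its proof combines Maurey's empirical method with the multiplier argument used to bound the $K$-convexity constant; see [17]. Related questions about convex hulls are studied in [15].

LEMMA 4. *There is an absolute constant $\rho_*\ge2$ with the following property. Let $K\subset\rho B$ be a compact symmetric convex subset of $R^m$, with $\rho\ge\rho_*$ and $\mathcal N(K,1)\le e^h$, $h\ge1$. Then some orthogonal projection $P$ of corank at most $Ch$ satisfies*

$$\log\mathcal N(PK,\rho/4)\le Ch\rho^{-2}\log^4\rho.$$

*Proof.* Write $\|v\|_2=(\mathbb E|v|^2)^{1/2}$ for random vectors. The maximum of the squares of at most $e^k$ standard normal variables has mean at most $6k$ when $k\ge1$. Hence

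$$\mathbb E(v,G)\le3\sqrt k\,\|v\|_2\quad\text{if }v\text{ takes at most }e^k\text{ values}. \tag{11}$$

Let $\eta$ be a small absolute constant, and put

$$\Lambda=\lceil\log_2\rho\rceil,\quad L=\Big\lfloor\Big(\frac{\eta\rho}{18\Lambda}\Big)^2\Big\rfloor,\quad\nu=\Big\lceil\Big(\frac{27}\eta\Big)^2h\Big\rceil,\quad k=\max\Big\{1,\Big(\frac{54\Lambda}\eta\Big)^2\frac hL\Big\}.$$

We choose $\rho_*$ so that $L\ge1$. Let $\mathcal A$ be the convex hull of the matrices $\mathbb E f(G)G^T$, where $f:R^m\to K$ is measurable and takes at most $e^k$ values.

Fix $A\in\mathcal A$, and write $A=\mathbb E f_\alpha(G)G^T$ with an independent random index $\alpha$. By (11), its nuclear norm is at most $3\rho\sqrt k$. Let $P$ be the orthogonal projection that removes its first $\nu$ right singular vectors. Then $\|AP\|_{HS}\le3\rho\sqrt{k/\nu}$. We claim that

$$\operatorname{tr}AP\le\eta\rho\sqrt k. \tag{12}$$

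By Bernstein's inequality and the Hahn–Banach theorem, there is a signed measure $\sigma$ on $[-1/2,1/2]$, of total variation $b\le2\Lambda$, such that $\int\psi\,d\sigma=\psi'(0)$ for polynomials $\psi$ of degree at most $\Lambda$. Draw $s$ from $|\sigma|/b$, and let $\xi=\pm1$ be the sign of $\sigma$ at $s$. With $s,\alpha,G,G'$ independent, put

$$Y=\xi f_\alpha\big(sPG+(\mathrm{Id}-s^2P)^{1/2}G'\big)\in K.$$

Let $\sum\phi_j$ be the Hermite expansion of $\mathbb E[f_\alpha(G)\mid PG]$. Its linear term is $APG$, and Mehler's formula gives

$$\mathbb E[Y\mid G]=b^{-1}APG+b^{-1}\sum_{j>\Lambda}\Big(\int s^j\,d\sigma\Big)\phi_j.$$

The second term is orthogonal to $G$ and has $L_2$ norm at most $2^{-\Lambda}\rho\le1$. Let $u\in K$ be the average of $L$ copies of $Y$ with the same $G$ and independent auxiliary variables $s,\alpha,G'$. Then

$$\mathbb E(u,G)=b^{-1}\operatorname{tr}AP,\qquad\|u\|_2\le b^{-1}\|AP\|_{HS}+1+\rho/\sqrt L.$$

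Let $u'$ be the point nearest to $u$ in a fixed 1-net of $K$ with at most $e^h$ points. Given the auxiliary variables, $u-u'$ takes at most $e^{Lk}$ values. Applying (11) to $u'$, and conditionally to $u-u'$, we obtain

$$b^{-1}\operatorname{tr}AP\le3\sqrt{Lk}+3\sqrt h\,(\|u\|_2+1).$$

Since $L\le\rho^2$, this yields

$$\frac{\operatorname{tr}AP}{\rho\sqrt k}\le\frac{6\Lambda\sqrt L}\rho+9\sqrt{\frac h\nu}+18\Lambda\sqrt{\frac h{Lk}}\le\eta,$$

which is (12).

The minimax theorem now gives one matrix $Q$, with $0\le Q\le\mathrm{Id}$ and $\operatorname{tr}Q\le\nu$, such that $\operatorname{tr}A(\mathrm{Id}-Q)\le\eta\rho\sqrt k$ for all $A\in\mathcal A$. In particular,

$$\mathbb E\max_i((\mathrm{Id}-Q)x_i,G)\le\eta\rho\sqrt k$$

for any $\lfloor e^k\rfloor$ points $x_i\in K$.

Let $P$ now be the spectral projection of $Q$ for $[0,1/2]$. It has corank at most $2\nu$, and $|Px|\le2|(\mathrm{Id}-Q)x|$. If the $Px_i$ had mutual distances greater than $\rho/4$, Sudakov's inequality would make the last expectation at least $c\rho\sqrt k$. Taking $\eta<c$, we conclude that $\mathcal N(PK,\rho/4)\le\lfloor e^k\rfloor-1$. This bound equals 1 when $k=1$, and otherwise $k\le Ch\rho^{-2}\log^4\rho$. ∎

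*Proof of Theorem 2.*

*Lower Bound*

This is a Gaussian noise argument of the kind used in [11, 18]. Suppose $r_n(U)<2^{-9}\delta$, and let $t_1,\dots,t_M\in T\cap2\delta B$ have mutual distances greater than $\delta$. Put $x_i=t_i/(2\delta)$ and $q(x)=\sup\{(t,x):t\in T\cap2\delta B\}$. Then

$$q(x)\le\min\{\|Ux\|,2\delta\|x\|\},\qquad q(x_i-x_j)\ge\tfrac12(t_i-t_j,x_i-x_j)>\delta/4\quad(i\ne j).$$

Let $x$ be uniform on the $x_i$, and let $z$ be an independent centered Gaussian vector with covariance $2^{-18}\mathbb E\,x\otimes x$. Apply a method of error less than $2^{-9}\delta$, scaled to $2B$, to $x+z$. With probability at least $3/4$, we have $\|z\|\le2^{-6}$ and the output is within $\delta/32$ of $U(x+z)$. These conditions identify $x$, since two candidates would satisfy $q(x_i-x_j)\le\delta/8$.

On the other hand, for each $\omega$ the formula for Gaussian relative entropy bounds $\mathrm{MI}(x;I_\omega(x+z))$ by $2^{17}n$. Fano's inequality gives $\log M\le Cn$.

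*Upper Bound*

Suppose $M(\delta)\le2^n$. If $\rho\ge2\delta$ and $t\in T$, the map $s\mapsto(\delta/\rho)(s-t)$ takes $T\cap(t+2\rho B)$ into $T\cap2\delta B$. The former set is therefore covered by $2^n$ balls of radius $\rho$ centered in $T$. Iteration gives

$$\mathcal N(T\cap2^{j+1}\delta B,\,2\delta)\le2^{jn}. \tag{13}$$

Let $T_0$ be the symmetric convex hull of a finite $2\delta$-net in $T$, and let $X_1$ be its span. The norm of $U$ on $X_1^\perp$ is at most $2\delta$. By (2), it suffices to show that $w_N(U|_{X_1})\le C\delta$ for $N\ge Cn\ell^7$, where $\ell=\log(n+1)$. We work in $X_1$ and may assume $\dim X_1\ge k:=n+1$.

Choose $t_1,\dots,t_k\in T_0$ spanning a parallelepiped of maximal volume. Let $P_0$ project orthogonally onto the complement of their span, and put $\rho=\max_{t\in T_0}\|P_0t\|$. By maximality, each $t\in T_0$ equals $\sum a_it_i+P_0t$ with $|a_i|\le1$, and each $t_i$ is at distance at least $\rho$ from the span of the others. Thus $T_0$ contains a centered $k$-dimensional ball of radius $\rho/k$. Since $M(\delta)<2^k$, comparison of volumes gives $\rho\le2k\delta$.

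Divide the coefficient cube $[-1,1]^k$ into $k^k$ equal cubes. If the coefficients of $t$ and $t'$ lie in the same cube, then $P_0(t-t')\in4(T_0\cap k\delta B)$. Rescale so that $\delta=1/16$. By (13), the set $K_0=P_0T_0$ satisfies

$$K_0\subset kB,\qquad\log\mathcal N(2K_0,1)\le h:=Cn\ell.$$

These properties pass to all its orthogonal projections.

Put $\rho_j=2^{-j}k$. Suppose a projection $K_j$ of $K_0$ has a $\rho_j$-net of $M_j$ points lying in $K_j$; initially the net is $\{0\}$. If $\rho_j\ge\rho_*$, apply Lemma 4 to $2K_j\cap\rho_jB$, within the range of the current projection. Let $K_{j+1}$ be the resulting projection of $K_j$. It has a $\rho_{j+1}$-net lying in $K_{j+1}$ with

$$\log M_{j+1}\le\log M_j+Ch\ell^4\rho_j^{-2}.$$

We stop at the first $J$ with $\rho_J<\rho_*$, so $J\le C\ell$. Then $K_J=PT_0$ for an orthogonal projection $P$ of corank at most $Cn\ell^2$. Projecting the earlier nets gives $\rho_j$-nets $F_j\subset K_J$ with $\log\#F_j\le Ch\ell^4\rho_j^{-2}$.

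Link each point of $F_{j+1}$ to a nearest point of $F_j$. For $q(x)=\max_{t\in F_J}(t,x)$, this gives

$$\mathbb E q(G)\le\sum_{j<J}\rho_j\sqrt{2\log\#F_{j+1}}\le C\sqrt{n\ell^7}.$$

On the range of $P$ we have $\|Ux\|\le q(x)+(\rho_*+2\delta)\|x\|$. Hence (1) holds with $N$ in place of $n$, the Euclidean norm $\sqrt N\|\cdot\|$, the seminorm $\frac12(q(x)+q(-x))$, and $\varepsilon=C\delta$. ∎

By (13), $\lambda_n(U)$ has the same polynomial order as the entropy numbers of $U^*$. These have the same order as the entropy numbers of $U$, by the duality theorem of Tomczak-Jaegermann [19] for operators on a Hilbert space. Thus, on a Hilbert space, the polynomial order of $r_n(U)$ is always that of the entropy numbers of $U$.

## THE ROLE OF TYPE

Without a bound on the type 2 constant, Gaussian information can be far from optimal.

THEOREM 3. *If $m$ is a sufficiently large power of 2, there are an $m$-dimensional space $X$ and an operator $U:X\to\ell_1^m$ such that $r_n(U)\le11(\log m)^{-2}$ for some $n\le C\log^5m$, whereas $g_N(U)\ge1/4$ for all $N\le m^{1/6}$.*

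Since $\tau\le\sqrt m$ by John's theorem, the factor $\tau^2$ in Theorem 1 cannot be replaced by $\tau^a$ with $a<1/3$.

*Proof.* Let $u_1,\dots,u_m$ be the rows of a Hadamard matrix divided by $m$, and put $\theta=(\log m)^{-2}$. Let $U$ be the identity, and let

$$B=\operatorname{conv}\{\pm u_i\}+\theta B_{\ell_1^m}.$$

Since $\|\cdot\|_1\le\sqrt m\,|\cdot|$, Maurey's empirical method gives a $2\theta$-net of $B$ in $\ell_1^m$ with at most $\exp(C\theta^{-2}\log m)$ points.

Use functionals with independent standard Cauchy coefficients, as in Indyk [5]. The median of the absolute values of $n$ such measurements estimates a given $\ell_1$ norm within a factor 2, except with probability $2e^{-cn}$. Output the net point whose estimated distance from $x$ is least. For $n\ge C\theta^{-2}\log m$, the error is at most $8\theta$ with probability at least $1-\theta$, and it never exceeds 3. This proves the first claim.

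Any Gaussian information has the form $\Phi D$, where $D$ is a fixed $m\times m$ matrix and $\Phi$ is a standard Gaussian $N\times m$ matrix. Choose $\min\{N,\operatorname{rank}D\}$ columns $De_j$, $j\in J$, of maximal volume. Let $V$ be their span and $\rho$ the largest distance of a column of $D$ from $V$. As before, the projection of each column onto $V$ has coefficients of modulus at most 1, and each chosen column is at distance at least $\rho$ from the span of the other chosen columns.

For $u$ uniform on the $u_i$ we have $\mathbb E uu^T=m^{-2}\mathrm{Id}$. By Markov's inequality, one of them satisfies

$$Du=\sum_{j\in J}b_jDe_j+w,\qquad w\perp V,\qquad\sum|b_j|\le\frac{3N}{\sqrt m},\qquad|w|\le\frac{3\rho}{\sqrt m}.$$

Put $x=u-\sum b_je_j$, so that $Dx=w$. Let $z$ be uniform on the cube of half side $\theta/(4N)$ in the coordinates $J$. For large $m$, both $z$ and $x+z$ belong to $B$, and $\|x\|_1\ge1-\theta$.

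If $w=0$, these two inputs give the same information. Otherwise $\dim V=N$, and $\ker\Phi$ meets the span of $V$ and $w$ in a uniformly distributed line. With probability at least $9/10$ there is therefore a $v=\sum c_jDe_j\in V$ with $\Phi v=\Phi w$ and $|v|\le C\sqrt N|w|$. This implies $|c_j|\le C\sqrt{N/m}$. Translation by $\sum c_je_j$ changes the law of $z$ by at most $CN^{5/2}/(\theta\sqrt m)$ in total variation.

For large $m$, the observations of $z$ and $x+z$, including $\Phi$, are thus within $1/5$ in total variation. The two mean errors of any algorithm then sum to at least $\frac45(1-\theta)-\theta/2>1/2$. ∎

We do not know whether the logarithmic factors in the comparison of $g_N$ with $r_n$ can be removed. Nor do we claim that the exponent 7 in Theorem 2 is best possible.
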